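# Small Reward Errors Have Sublinear Cost in Finite Matching Systems with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much utility a matching system with task and resource queues loses when its controller uses inaccurate mean rewards. Huang (2015) bounded the loss of his algorithms LRAM and DRAM by $O(\epsilon+\delta_r)$, where $\delta_r$ is the largest estimation error, and argued that the linear term is necessary. We improve this bound for every fixed system with i.i.d. states, finitely many states and actions, and nondecreasing Lipschitz concave utilities. Once $\delta_r$ is below a system-dependent constant, LRAM loses at most $O(\epsilon)+\omega(O(\delta_r))$, where $\omega$ is an explicit modulus of the static problem. The second term is always $o(\delta_r)$. It is $O(\delta_r^2)$ for strongly concave utilities, and for all utilities at almost every cost vector. It vanishes for piecewise linear utilities. For strictly increasing utilities, the bound is tight for LRAM in every system, up to a constant rescaling of $\delta_r$. Under Huang's polyhedral condition, with positive reward multipliers and small errors, a clipped variant has the same utility guarantee with $O(\log(1/\epsilon))$ backlog and $O(\log(1/\epsilon))$ convergence time after learning. It needs the state distribution only to constant accuracy. All constants depend on the system.

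## I. Introduction

Service platforms, advertising exchanges and computing clusters all pair waiting work with stored resources. The reward of a pairing is usually estimated, and accuracy is expensive. An operator therefore needs to know how much utility a given estimation error costs.

In this paper, we study that question in the model of Huang [1], which is the closest earlier work. There, learning modules estimate the mean rewards to accuracy $\delta_r$ and the state distribution to accuracy $\delta_z$, and a queue-based controller then uses the estimates. Both controllers in [1], LRAM and DRAM, have utility gap $O(\epsilon+\delta_r)$. To certify a gap of $\epsilon$, this bound requires on the order of $\epsilon^{-2}$ reward samples.

Three difficulties stand in the way of a better bound. First, the controller decides with estimated rewards but updates its queues with real ones, so it does not solve the estimated problem. Second, its decision error is of order $\delta_r$ in a typical slot, and the usual drift argument adds these errors up. Third, utilities may have kinks and flat pieces, and neither the optimal policy nor its multipliers need be unique.

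Existing analyses of approximate drift minimization and inexact subgradient methods charge linearly for an inexact maximization [2], [3]. Work on learning-aided control [4]–[6] reduces delay and convergence time when the objective is known. Another line of work keeps learning while it controls. It gives regret of order $\sqrt T$, up to logarithms, for concave objectives with constraints [7]; see [8] for queues. It gives logarithmic or polylogarithmic regret for linear objectives [9]–[12], and fast rates for smooth, strongly concave objectives without resource constraints [13]. Those results concern errors that shrink with time. To our knowledge, the linear bound remains the best known for an error that persists.

Our contributions are as follows. They concern a fixed finite system and errors below a system-dependent constant.

1. We replace the term $O(\delta_r)$ for LRAM by $\omega(C\delta_r)=o(\delta_r)$, with no smoothness, uniqueness or polyhedral assumption (Theorem 1). The error may even vary adversarially over time.
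2. For polyhedral systems with positive reward multipliers, we give an algorithm, CRAM, with the same utility guarantee and logarithmic backlog. It has no $\delta_z/\epsilon$ terms and drops no admitted tasks (Theorems 2 and 3).
3. With positive arrival rates, the learning time of LRAM falls from $\epsilon^{-2}$ to $O(1/\epsilon)$ for strongly concave utilities, and to $O(\log(1/\epsilon))$ for piecewise linear ones (Theorem 3).
4. For strictly increasing utilities, we prove a matching lower bound for LRAM in every system. We also show by example that the order $1/\epsilon$ cannot be reduced (Theorem 4).

| Algorithm | Systems | Utility gap | Backlog |
|---|---|---|---|
| LRAM [1] | all | $O(\epsilon+\delta_r)$ | $O(1/\epsilon)$ |
| LRAM, Theorem 1 | all | $\epsilon+\omega(C\delta_r)$ | $O(1/\epsilon)$ |
| DRAM [1] | polyhedral | $O(\epsilon+\delta_r)$ | $O((1+\delta_z/\epsilon)\log^2(1/\epsilon))$, with high probability |
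| CRAM, Theorem 2 | polyhedral | $\epsilon+\omega(C\delta_r)$ | $O(\log(1/\epsilon))$, always |

Our main tool is a Lyapunov function whose gradient does not register small errors between tied actions. It is built from a convex body of the kind used by Dupuis and Ishii for the Skorokhod problem [14], and is related to the perceptron cycling theorem [15]. The estimates of $\omega$ use standard static perturbation arguments [16]–[18]. Logarithmic backlog was obtained by Neely in related models with known objectives [19], [20], and attraction to the multiplier is due to Huang and Neely [21]. What is new is the dependence of the closed-loop system on $\delta_r$, and the clipping that preserves it at logarithmic backlog.

Section II gives motivating examples and Section III the model. Section IV describes the algorithms, and Section V states their guarantees. Section VI solves two examples, and Section VII concludes. Proofs are in the appendices.

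## II. Motivating Examples

**Crowdsourcing:** Worker quality is estimated from a qualification test. Afterwards the platform may see only the total satisfaction of each requester class, so the test errors persist. Fairness among classes is often expressed by logarithmic utilities.

**Online Advertising:** Conversion rates come from a prediction model with some residual bias. Revenue grows linearly up to an advertiser's cap, which gives a piecewise linear utility.

**Cloud Computing:** There are too many placements to measure each one, so the scheduler relies on an approximate performance model. The model is retrained periodically, and its error changes over time.

## III. System Model

### A. Tasks, Resources and Actions

There are $N$ task queues and $M$ resource queues. We collect their contents in $X(t)\in\mathbb R_+^J$, where $J=N+M$. The state $z(t)\in\{1,\dots,K\}$ is i.i.d. with probabilities $\pi_k>0$ and is observed at the start of slot $t$. State $k$ brings arrivals $v_k\in\mathbb R_+^J$, and we write $\lambda=\sum_k\pi_kv_k$.

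State $k$ offers a finite set $\mathcal A_k$ of matchings, called actions. These sets are labeled disjointly. Action $a$ removes $u_a\in\mathbb R_+^J$ from the queues, and each state has an idle action with $u_a=0$. The operator chooses $a(t)\in\mathcal A_{z(t)}$ and admits $0\preceq h(t)\preceq v_{z(t)}$, subject to no underflow:
$$u_{a(t)}\preceq X(t),\qquad X(t+1)=X(t)-u_{a(t)}+h(t).\tag{1}$$

### B. Cost, Reward and Learning

Action $a$ has a known cost $c_a$. Each play returns an independent reward vector $\kappa(t)\in\mathbb R^N$ from a fixed distribution with unknown mean $r_a$. All entries of $v_k,u_a,c_a,\kappa(t)$ lie in $[0,1]$. Other bounds change only constants.

As in [1], a learning module runs first. With a stated probability, it returns $\hat r$ with $\|\hat r-r\|_{\max}\le\delta_r$, where $\delta_r>0$. A state module likewise returns a distribution $\hat\pi$ with $\|\hat\pi-\pi\|_{\max}\le\delta_z$. We truncate reward estimates to $[-1,2]$. Control starts at $t=0$ with empty queues. Expectations are conditional on the learning phase unless stated otherwise.

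### C. Utility Optimization

Each utility $U_n$ is concave, nondecreasing and $\beta$-Lipschitz on $[0,\infty)$. We extend it linearly to the left of zero. For action frequencies $x$, put $r(x)=\sum_ax_ar_a$ and $u(x)=\sum_ax_au_a$. Define
$$\mathcal X=\Big\{x\succeq0:\sum_{a\in\mathcal A_k}x_a=\pi_k\ \ \forall k,\ \ u(x)\preceq\lambda\Big\},\qquad f(x)=\sum_nU_n(r_n(x))-c\cdot x,$$
and let $f^*=\max_{\mathcal X}f$.

Let $\bar x_T$ be the expected action frequencies over the first $T$ slots. By (1), $\bar x_T\in\mathcal X$. The value $f(\bar x_T)$ is the utility of the average expected reward minus the average expected cost. We measure performance by
$$\mathrm{Gap}_T=f^*-f(\bar x_T),\qquad \mathrm{Gap}=\limsup_{T\to\infty}\mathrm{Gap}_T.$$

### D. Discussion of the Model

A matching matrix of [1] is an action whose vector $u_a$ lists the tasks served and the resources spent. We do not need the monotonicity and linear growth conditions imposed there. The value $f^*$ equals the optimal dual value, which is the benchmark used in the proofs of [1].

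Throughout, $C,\delta_0,V_0$ are positive constants, and $C$ may change between occurrences. They may depend on the system, including $r$ and $\pi$. They do not depend on $V,T,\epsilon$, the estimates, or the errors.

## IV. Optimal Matching

### A. With Reward Information Learning

Fix $V\ge1$. Let $u_{\min}$ be the smallest positive entry of any $u_a$, and set
$$\theta=1+V\,[3N(\beta+2)+J+2]/u_{\min}.$$
The controller keeps deficit queues $d(t)\in\mathbb R_+^N$, with $d(0)=0$. Its prices are $y(t)=(w(t),p(t))$, where
$$w(t)=d(t)/V,\qquad p(t)=(\theta\mathbf 1-X(t))/V.$$
The score of action $a$ is $\ell_a(y)=w\cdot r_a-p\cdot u_a-c_a$. We write $\hat\ell_a$ for the score computed with $\hat r$.

**LRAM [1]:** In each slot, do the following.

1. **Quota:** Choose $\gamma_n(t)$ to maximize $U_n(\gamma)-w_n(t)\gamma$ over $[0,1]$.
2. **Admission:** Admit all arrivals to queue $j$ if $p_j(t)>0$, and none otherwise.
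3. **Matching:** Choose $a(t)$ to maximize $\hat\ell_a(y(t))$ over $\mathcal A_{z(t)}$.
4. **Queueing:** Update $X$ by (1), and set $d_n(t+1)=(d_n(t)-\kappa_n(t))^++\gamma_n(t)$. ◇

Huang uses separate thresholds for tasks and resources. Our analysis applies to any thresholds of size $O(V)$ under which Step 3 never causes underflow.

### B. With State Information Learning

The dual function of the static problem is
$$g(y)=\sum_nU_n^\star(w_n)+\sum_k\pi_k\Big[\max_{a\in\mathcal A_k}\ell_a(y)+v_k\cdot p^+\Big],\qquad U_n^\star(w)=\max_{0\le\gamma\le1}[U_n(\gamma)-w\gamma].$$
Let $\hat g$ be the same function computed with $\hat\pi$ and $\hat r$.

**Clipped RAM (CRAM):**

1. **Dual learning:** Let $\mathcal Y=[0,\beta+1]^N\times\mathbb R^J$ and
$$\hat{\mathcal Y}=\{y\in\mathcal Y:\ \hat g(y)\le\textstyle\inf_{\mathcal Y}\hat g+3N(\beta+1)\delta_r\}.$$
Let $W_n$ be the smallest closed interval containing $w_n$ for all $y\in\hat{\mathcal Y}$.
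2. **Matching:** Run LRAM with a modified quota step. If $w_n(t)>\beta+1$, set $\gamma_n(t)=0$. Otherwise, compute the quota with $w_n(t)$ replaced by its nearest point in $W_n$. ◇

Only the quota sees the clipped price. The matching step remains free to balance the queues, while the target reward stays nearly fixed. This allows $V$ to be logarithmic in $1/\epsilon$.

**Lemma 1.** Whatever the estimates, both algorithms satisfy (1), and $X_j(t)\le\theta+1$ and $0\le w_n(t)\le\beta+2$ at all times. ◇

*Proof.* See Appendix A.

### C. A Sampling Module

**Sampling($S$):** Collect $S$ samples of every action. For each sample, idle and admit arrivals until every queue holds one unit, wait for the action's state, and play it. Return the sample means and the empirical distribution of the first $S$ states. ◇

**Lemma 2.** If $\lambda\succ0$, the module takes $O(S)$ expected slots. For every $\delta>0$, its largest error exceeds $\delta$ with probability at most $Ce^{-2S\delta^2}$. ◇

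*Proof.* See Appendix A.

## V. Performance Analysis

### A. Preliminaries

Fix an optimal $x^*$, and write $r^*=r(x^*)$ and $u^*=u(x^*)$. The constraints are linear, so there are multipliers $y^*=(w^*,p^*)$ with $w_n^*\in\partial U_n(r_n^*)$, $p^*\succeq0$ and $\Lambda(x^*)=0$. Here
$$\Delta_a=\max_{a'\in\mathcal A_k}\ell_{a'}(y^*)-\ell_a(y^*)\quad(a\in\mathcal A_k),\qquad \Lambda(x)=\sum_a\Delta_ax_a+p^*\cdot(\lambda-u(x)).$$
The vector $y^*$ minimizes $g$. On $\mathcal X$, the function $\Lambda$ is nonnegative and $w^*\cdot r(x)-c\cdot x+\Lambda(x)$ is constant. Hence
$$f^*-f(x)=\Lambda(x)+\sum_nD_n(r_n(x)),\qquad D_n(\xi)=U_n(r_n^*)+w_n^*(\xi-r_n^*)-U_n(\xi)\ge0.\tag{2}$$

**Definition 1.** The *tilt modulus* of the system is
$$\omega(s)=\max\{f^*-f(x):\ x\text{ maximizes }f(\cdot)+\tau\cdot r(\cdot)\text{ on }\mathcal X\text{ for some }\|\tau\|_\infty\le s\}.\quad ◇$$

Thus $\omega(s)$ is the loss of a fully informed planner whose $N$ marginal utilities are each shifted by at most $s$. The maximum exists by compactness.

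**Lemma 3.** The modulus is nondecreasing and has the following properties as $s\to0$.

- (a) In every system, $\omega(s)=o(s)$.
- (b) If every $U_n$ is piecewise linear on $[0,1]$, with finitely many pieces, then $\omega(s)=0$ for small $s$.
- (c) If every $U_n$ has finitely many pieces on $[0,1]$, each linear or strongly concave, then $\omega(s)=O(s^2)$.
- (d) For arbitrary utilities, with the other data fixed, $\omega(s)=O(s^2)$ for Lebesgue-almost every cost vector. ◇

*Proof.* See Appendix B.

The next lemma provides our Lyapunov function. Its gradient turns approximate inequalities into exact ones.

**Lemma 4.** For each finite $\mathcal V\subset\mathbb R^m$ there is a constant $R$ with the following property. For every $\sigma>0$, there is a function $\Phi$ with $0\le\Phi(y)\le\|y\|^2/2$ whose gradient $P$ is 1-Lipschitz and satisfies
$$\|P(y)-y\|\le R\sigma,\qquad b\cdot y\ge-\sigma\ \Longrightarrow\ b\cdot P(y)\ge0\quad\text{for all }b\in\mathcal V.\quad ◇$$

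*Proof.* See Appendix C.

**Definition 2 ([1]).** The system is *polyhedral* if, for some $\rho>0$, $g(y)\ge g(y^*)+\rho\|y-y^*\|$ whenever $w\succeq0$. ◇

### B. Queue and Utility Performance

**Theorem 1.** In every system, if $\delta_r\le\delta_0$, LRAM keeps all queues of size $O(V)$ and satisfies
$$\mathrm{Gap}_T\le C\Big(\frac1V+\frac VT\Big)+\omega(C\delta_r)\qquad\text{for all }V,T\ge1.$$
The same holds if the estimate changes in every slot, as any function of the past and the current state, while staying within $\delta_r$ of $r$. ◇

*Proof.* See Appendix D.

The corresponding term in [1, Theorem 1] is $2N\beta\delta_r$. That bound has the advantage of being uniform over systems, and no sublinear bound can be uniform. Indeed, under a linear utility, an estimate that swaps two otherwise identical actions whose rewards differ by $\delta_r$ can lose $\delta_r$. Theorem 1 shows that no single system has a linear loss at arbitrarily small errors.

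**Theorem 2.** Suppose the system is polyhedral and $w^*\succ0$. If $\delta_r,\delta_z\le\delta_0$ and $V\ge V_0$, CRAM keeps all queues of size $O(V)$ and satisfies
$$\mathrm{Gap}_T\le C\Big(e^{-V/C}+\frac VT\Big)+\omega(C\delta_r).$$
In particular, a suitable $V=\Theta(\log(1/\epsilon))$ gives $\mathrm{Gap}\le\epsilon+\omega(C\delta_r)$. ◇

*Proof.* See Appendix E.

Both structural hypotheses are also made in [1, Theorem 2]. We do not use Assumptions 1–3 of [1], which concern slack, sharpness and uniqueness in all nearby systems.

### C. Convergence Time

Following [1], the $D$-convergence time is the first control slot in which $V\|y(t)-y^*\|\le D$. In parts (b) and (c) below, the gap is also averaged over the learning phase.

**Theorem 3.**

- (a) Under the hypotheses of Theorem 2, the expected $D$-convergence time of CRAM is $O(V)$ for some $D=O(1+\delta_rV)$.
- (b) Suppose $\lambda\succ0$. Sampling followed by LRAM with $V=\Theta(1/\epsilon)$ attains $\mathbb E[\mathrm{Gap}]\le\epsilon$ with expected learning time $o(\epsilon^{-2})$. This time is $O(1/\epsilon)$ if $\omega(s)=O(s^2)$, and $O(\log(1/\epsilon))$ if $\omega$ vanishes near zero.
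- (c) Suppose also that the system is polyhedral and $w^*\succ0$. Sampling followed by CRAM with $V=\Theta(\log(1/\epsilon))$ attains $\mathbb E[\mathrm{Gap}]\le\epsilon$. In the last two cases of (b), the expected learning times are $O(\epsilon^{-1}\log(1/\epsilon))$ and $O(\log(1/\epsilon))$, respectively. ◇

*Proof.* See Appendix F.

### D. How Small $\delta_r$ Must Be

Section V-D of [1] concludes from an example that a gap of $O(\epsilon)$ requires $\delta_r=O(\epsilon)$. The example maximizes $\log(1+r_1)+\log(1+2r_2)$ subject to $r_1+r_2=1$. At the optimum $(1/4,3/4)$, both marginal utilities equal $4/5$. The first-order terms therefore cancel, and the loss is quadratic.

The next theorem gives the requirement that does hold. Call a policy *blind* if it does not observe rewards after the learning phase. Let $\underline\beta$ be the smallest right derivative of the $U_n$ at 1. It is positive if the utilities are strictly increasing.

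**Theorem 4.** Suppose $\underline\beta>0$ and $0<\delta\le1/2$.

- (a) In every system, there is a fixed estimate within $\delta$ of $r$ for which LRAM has $\mathrm{Gap}\ge\omega(\underline\beta\delta/2)-C/V$.
- (b) Suppose all entries of $r$ lie in $[\delta,1-\delta]$, and give a blind policy the estimate $r$. For each $T$, there is a true reward matrix within $\delta$ of $r$ under which $\mathrm{Gap}_T\ge\frac12\omega(\underline\beta\delta/2)$. Here $\omega$ is the modulus at $r$.
- (c) In the smooth example of Section VI, let a module run for at most $S$ slots and return an estimate in $[0.7,0.8]$. Follow it by a blind policy, or by LRAM with $V\ge1/\epsilon$. If $\mathbb E[\mathrm{Gap}]\le\epsilon$ for every $r\in[0.7,0.8]$, then $S=\Omega(1/\epsilon)$. ◇

*Proof.* See Appendix G.

By Theorems 1 and 4(a), the worst loss of LRAM at a small accuracy level $\delta$ lies between $\omega(\delta/C)$ and $\omega(C\delta)$, up to $O(1/V)$. The estimate in (a) only rescales the rewards of each task type. Up to a constant factor in $\delta$, arbitrary time-varying errors are thus no worse than $N$ wrong scale factors.

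## VI. Two Solved Examples

Consider one state in which one task and one resource unit arrive per slot. Idling has zero cost and known zero reward. Serving uses one unit of each, costs $1/2$, and earns a Bernoulli reward of mean $r$. Let $r,\hat r\in[0.7,0.8]$, and let $x$ be the service frequency. By Lemma 6 in Appendix G, as $V\to\infty$ the long-run frequency of LRAM maximizes $(\hat r/r)U(rx)-x/2$.

**A smooth utility:** For $U(\xi)=\log(1+\xi)$, the optimum is $x^*=2-1/r$, and LRAM reaches $(2\hat r-1)/r$. With $e=(\hat r-r)/r$, its limiting loss is exactly $e-\log(1+e)$. At $r=0.75$ and $\hat r=0.8$, this is about $0.0021$. The bound of [1] is $0.1$.

**A utility with a kink:** For $U(\xi)=\min(\xi,1/2)+\xi/10$, the optimum is $x^*=1/(2r)$. LRAM reaches it for every $\hat r$ in the range. A blind policy cannot do so. For $r=3/4\pm\delta$ with $\delta\le0.05$, the two optima are at least $16\delta/9$ apart, and both slopes of $f$ have magnitude at least $0.27$. A blind policy given $\hat r=3/4$ therefore loses at least $\delta/5$ in one case. The feedback through the deficit queues is essential to Theorem 1.

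## VII. Conclusion

In a fixed finite matching system, the cost of a small reward error is governed by the tilt modulus. It is always sublinear, at most quadratic under strong concavity, and zero for piecewise linear utilities. In polyhedral systems with positive reward multipliers, the same bound holds with logarithmic backlog. Our constant $R$ can be exponential in the number of queues, and we do not know its best size for structured matching problems.

## Appendix A – Proofs of Lemmas 1 and 2

**Lemma 1.** Queue $j$ admits only when $X_j<\theta$. Thus $X_j\le\theta+1$ and $p_j\ge-1/V$. Both algorithms set $\gamma_n=0$ when $w_n>\beta+1$, so $w_n\le\beta+2$.

Suppose $u_{a,j}>X_j$ for some $j$. Then $X_j<1$ and $u_{a,j}\ge u_{\min}$. The estimated score of $a$ minus that of idling is at most
$$3N(\beta+2)+1+J/V-u_{\min}(\theta-1)/V<0.$$
So $a$ is not chosen. ∎

**Lemma 2.** Since $\lambda\succ0$, some fixed finite sequence of states fills every queue to one unit and then presents the required state. This sequence has positive probability, so each sample takes $O(1)$ expected slots. The error bound follows from Hoeffding's inequality and a union bound. ∎

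## Appendix B – Proof of Lemma 3

We use two published results.

- **Hoffman's bound [22].** For each matrix $A$ there is $H$ such that $\operatorname{dist}(x,\{x':Ax'\preceq b\})\le H\|(Ax-b)^+\|$, for all $x$ and all $b$ for which the set is nonempty.
- **Mignot's theorem [23].** The subdifferential of a finite convex function $F$ on $\mathbb R^m$ is differentiable almost everywhere. In particular, for almost every $c$, all elements of $\partial F(c')$ are within $O(\|c'-c\|)$ of $\nabla F(c)$ as $c'\to c$.

Monotonicity of $\omega$ is immediate. Let $\mathcal X^*$ be the optimal set, and let $x$ maximize $f+\tau\cdot r$ with $\|\tau\|_\infty\le s$. Comparing $x$ with its nearest point $x'\in\mathcal X^*$ gives
$$f^*-f(x)\le\tau\cdot(r(x)-r(x'))\le Cs\operatorname{dist}(x,\mathcal X^*).\tag{3}$$

(a) By (3), $f^*-f(x)=O(s)$. By compactness and continuity, $\operatorname{dist}(x,\mathcal X^*)\to0$ uniformly as $s\to0$. A second use of (3) gives $\omega(s)=o(s)$.

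(b), (c) Let $I_n^0$ be the interval of zeros of $D_n$ in $[0,1]$. By (2), $\mathcal X^*$ consists of the $x\in\mathcal X$ with $\Lambda(x)\le0$ and $r_n(x)\in I_n^0$ for all $n$. Hoffman's bound gives
$$\operatorname{dist}(x,\mathcal X^*)\le C\Big[\Lambda(x)+\sum_n\operatorname{dist}(r_n(x),I_n^0)\Big].$$

In case (b), $\operatorname{dist}(\xi,I_n^0)\le CD_n(\xi)$ on $[0,1]$. Then (2) and (3) give $f^*-f(x)\le Cs(f^*-f(x))$, which forces a zero gap for small $s$.

In case (c), just outside $I_n^0$ the function $D_n$ is either linear with nonzero slope or strongly convex. By convexity, $\operatorname{dist}(\xi,I_n^0)^2\le CD_n(\xi)$ on $[0,1]$. Since $\Lambda$ is bounded, we obtain $f^*-f(x)\le Cs\sqrt{f^*-f(x)}$, as required.

(d) The optimal value $F(c)$ is a finite convex function of the cost vector. The tilted problem has costs $c'_a=c_a-\tau\cdot r_a$, and $-x\in\partial F(c')$. At a cost vector given by Mignot's theorem, $x^*=-\nabla F(c)$ and $\|x-x^*\|=O(s)$. Now apply (3). ∎

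## Appendix C – Proof of Lemma 4

By scaling, take $\sigma=1$. We may discard the zero vector from $\mathcal V$ and assume that $\mathcal V$ is nonempty. Let $\mathcal F$ be the finite family of intersections of hyperplanes $b^\perp$, $b\in\mathcal V$, including $\mathbb R^m$. Let $\Pi_F$ be the orthogonal projection onto $F$. Put
$$A=\max_{b\in\mathcal V}\|b\|,\qquad \nu=\min\{\|\Pi_Fb\|:F\in\mathcal F,\ b\in\mathcal V,\ \Pi_Fb\ne0\}.$$
Define $t_0=0$, $t_{i+1}^2=t_i^2+(1+At_i)^2/\nu^2+1$, and $R=t_m+1$. Let
$$\mathcal K=\{q:\ \|\Pi_Fq\|^2\le R^2-t_{\operatorname{codim}F}^2\ \text{ for all }F\in\mathcal F\}.$$
This convex set lies in the ball of radius $R$, and the origin satisfies all its constraints strictly.

Set $\Phi(y)=\frac12\operatorname{dist}(y,\mathcal K)^2$. Its gradient is $P(y)=y-q$, where $q$ is the projection of $y$ onto $\mathcal K$, and this map is 1-Lipschitz. Only the implication remains to be proved.

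Suppose $b\cdot y\ge-1$ but $b\cdot P(y)<0$. Then $b\cdot q>-1$. By the optimality conditions for the projection, $P(y)$ is a nonnegative combination of the vectors $\Pi_Fq$ over active constraints $F$. Hence some active $F$ has $b\cdot\Pi_Fq<0$. In particular, $\Pi_Fb\ne0$.

Let $i=\operatorname{codim}F$. Since $F$ is active and $\|q\|\le R$, we have $\|q-\Pi_Fq\|\le t_i$. Therefore
$$-1-At_i<b\cdot\Pi_Fq<0.$$
The subspace $F'=F\cap b^\perp$ belongs to $\mathcal F$ and has codimension $i+1$. But
$$\|\Pi_{F'}q\|^2=\|\Pi_Fq\|^2-\frac{(b\cdot\Pi_Fq)^2}{\|\Pi_Fb\|^2}\ge R^2-t_i^2-\frac{(1+At_i)^2}{\nu^2}>R^2-t_{i+1}^2.$$
This contradicts $q\in\mathcal K$. ∎

## Appendix D – Proof of Theorem 1

We begin with facts that hold for both algorithms. Write $\mathbb E_t$ for expectation given the history before $z(t)$, and put
$$\tilde y=y-y^*,\qquad \phi_a=(r_a,-u_a),\qquad \iota_n=(\kappa_n-d_n)^+,\qquad \gamma'=\gamma+\iota.$$
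The queue updates give
$$V(y(t+1)-y(t))=(\gamma'(t)-\kappa(t),\ u_{a(t)}-h(t)).\tag{4}$$
Every coordinate on the right lies in $[-1,1]$. Also, $\iota_n>0$ implies $w_n<1/V$.

Let $\sigma=2N(\beta+2)\delta_r$. By Lemma 1, each estimated score is within $\sigma/2$ of the true score. Thus every $a'\in\mathcal A_{z(t)}$ with $\Delta_{a'}=0$ satisfies
$$(\phi_{a(t)}-\phi_{a'})\cdot\tilde y(t)\ge\Delta_{a(t)}-\sigma.\tag{5}$$

For $0<s\le1$, define
$$\chi_n(\xi)=\Big|\int_{r_n^*}^{\xi}\big(|U_n'(\zeta)-w_n^*|-s\big)^+\,d\zeta\Big|.$$
Its derivative is $D_n'$ shrunk toward zero by $s$. Hence $\chi_n$ is nonnegative, convex and $\beta$-Lipschitz, and $D_n-\chi_n$ is $s$-Lipschitz. Define the *excess* in slot $t$ by
$$\mathcal E(t)=\tfrac12\Delta_{a(t)}+\tfrac12p^*\cdot(v_{z(t)}-h(t))+\sum_n\chi_n(\gamma_n'(t)).$$

**Lemma 5.** If $\frac1T\sum_{t<T}\mathbb E\,\mathcal E(t)\le\eta$, then $\mathrm{Gap}_T\le C(\eta+V/T)+\omega(2s)$, with $C$ independent of $s$. ◇

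*Proof.* Write $\bar x=\bar x_T$. By (4) and Lemma 1, the expected time averages of $h$ and $\gamma'$ are within $CV/T$ of $u(\bar x)$ and $r(\bar x)$. Jensen's inequality gives
$$\tfrac12\Lambda(\bar x)+\sum_n\chi_n(r_n(\bar x))\le\eta':=\eta+CV/T.$$

Let $I_n$ be the closed interval of points of $[0,1]$ at which $U_n$ has a supergradient within $2s$ of $w_n^*$. It contains $r_n^*$. On $[0,1]\setminus I_n$, the slope of $\chi_n$ has magnitude at least $s$. Thus $s\operatorname{dist}(\xi,I_n)\le\chi_n(\xi)$ on $[0,1]$.

The polytope $\{x\in\mathcal X:\Lambda(x)\le0,\ r_n(x)\in I_n\ \forall n\}$ contains $x^*$, and only its right-hand sides depend on $s$. By Hoffman's bound, it contains a point $x'$ with $\|\bar x-x'\|\le C\eta'/s$. By (2),
$$f^*-f(\bar x)\le2\eta'+\sum_n(D_n-\chi_n)(r_n(\bar x))\le C\eta'+\sum_nD_n(r_n(x'))=C\eta'+f^*-f(x').$$

Choose $w_n'\in\partial U_n(r_n(x'))$ within $2s$ of $w_n^*$, and set $\tau=w^*-w'$. For every $x\in\mathcal X$, concavity gives
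$$f(x)-f(x')+\tau\cdot(r(x)-r(x'))\le w^*\cdot(r(x)-r(x'))-c\cdot(x-x')=-\Lambda(x)\le0.$$
So $x'$ solves a tilted problem, and $f^*-f(x')\le\omega(2s)$. ∎

*Proof of Theorem 1.* The queue bounds are Lemma 1. Apply Lemma 4 to the set $\mathcal V$ of all signed coordinate vectors and all differences $\phi_a-\phi_{a'}$. Let $s=R\sigma$ and $P=P(\tilde y(t))=(P^w,P^p)$. The coordinate vectors give, for every coordinate $i$,
$$\tilde y_i\ge0\Rightarrow P_i\ge(\tilde y_i-s)^+,\qquad \tilde y_i\le0\Rightarrow P_i\le-(|\tilde y_i|-s)^+.\tag{6}$$
With $A=\max_{b\in\mathcal V}\|b\|$, choose $\delta_0$ so that:

- $s\le1$;
- $s\le p_j^*/2$ whenever $p_j^*>0$;
- $\sigma+As\le\Delta_a/2$ whenever $\Delta_a>0$.

For the analysis only, draw $a^*\in\mathcal A_{z(t)}$ with probabilities $x_a^*/\pi_{z(t)}$. Then $\Delta_{a^*}=0$ and $\mathbb E_t\phi_{a^*}=(r^*,-u^*)$. By (4),
$$-V\,\mathbb E_t[P\cdot(y(t+1)-y(t))]=\mathbb E_t[P\cdot(\phi_{a(t)}-\phi_{a^*})]+\mathbb E_t[P^w\cdot(r^*-\gamma')]+P^p\cdot(\mathbb E_th-u^*).\tag{7}$$
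We bound the three terms in turn.

**(Matching)** If $\Delta_{a(t)}=0$, then (5) and Lemma 4 give $P\cdot(\phi_{a(t)}-\phi_{a^*})\ge0$. Otherwise, (5) and $\|P-\tilde y\|\le s$ give the lower bound $\Delta_{a(t)}-\sigma-As$. In both cases the product is at least $\Delta_{a(t)}/2$. The estimation error has disappeared from this term.

**(Quota)** Suppose $\gamma_n>r_n^*$. Optimality of $\gamma_n$ and concavity give $w_n\le U_n'\le w_n^*$ almost everywhere on $(r_n^*,\gamma_n)$. By (6),
$$\chi_n(\gamma_n)\le(|w_n-w_n^*|-s)^+|\gamma_n-r_n^*|\le P_n^w(r_n^*-\gamma_n).\tag{8}$$
The case $\gamma_n<r_n^*$ is symmetric, and equality is trivial.

If $\iota_n>0$, then $w_n<1/V$. Apply (6) at the point with $w_n$ replaced by zero, and use that $P$ is 1-Lipschitz. This gives $P_n^w\le-(w_n^*-s)^++1/V$. Since $U_n'\ge0$, the slope of $\chi_n$ is at most $(w_n^*-s)^+$. Together with (8), this shows in all cases that
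$$P_n^w(r_n^*-\gamma_n')\ge\chi_n(\gamma_n')-1/V.$$

**(Admission)** We have $\mathbb E_th_j=\lambda_j\mathbf 1\{p_j>0\}$ and $0\le u_j^*\le\lambda_j$. If $p_j^*=0$, then (6) gives $P_j^p(\mathbb E_th_j-u_j^*)\ge0$. If $p_j^*>0$, then $u_j^*=\lambda_j$. The product is then zero when $p_j>0$, and at least $(p_j^*-s)\lambda_j$ otherwise. So the last term of (7) is at least $\frac12p^*\cdot(\lambda-\mathbb E_th)$.

Thus (7) is at least $\mathbb E_t\mathcal E(t)-N/V$. Since $\nabla\Phi$ is 1-Lipschitz,
$$V\,\mathbb E_t[\Phi(\tilde y(t+1))-\Phi(\tilde y(t))]\le-\mathbb E_t\mathcal E(t)+\frac{3N+J}{2V}.$$
Sum over $t<T$, and use $\Phi\ge0$ and $\Phi(\tilde y(0))\le C$. The average expected excess is at most $C(1/V+V/T)$. Lemma 5 completes the proof. The estimates entered only through Lemma 1 and (5), so they may vary over time. ∎

## Appendix E – Proof of Theorem 2

**(The intervals)** Let $g^\circ$ be the dual function with $\hat\pi$ and the true $r$. The difference $g^\circ-g$ is $C\delta_z$-Lipschitz. For small $\delta_0$, therefore,
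$$g^\circ(y)\ge g^\circ(y^*)+\tfrac\rho2\|y-y^*\|\qquad(y\in\mathcal Y).$$
In particular, a small error in $\pi$ does not move the minimizer.

On $\mathcal Y$ we have $|\hat g-g^\circ|\le e:=N(\beta+1)\delta_r$. Hence $\hat g(y^*)\le\inf_{\mathcal Y}\hat g+2e$. Since $0<w_n^*\le\beta$ and $e>0$, the point $y^*$ is interior to $\hat{\mathcal Y}$. Also, every $y\in\hat{\mathcal Y}$ satisfies $\frac\rho2\|y-y^*\|\le5e$. With $s=10e/\rho$, which we may assume is at most 1,
$$w_n^*\in\operatorname{int}W_n,\qquad W_n\subseteq[w_n^*-s,\ w_n^*+s].\tag{9}$$

**(Attraction)** For a convex function $\psi$, a subgradient $b$ at $y^*+\alpha\tilde y$ with $\alpha>0$ satisfies $b\cdot\tilde y\ge\psi'(y^*;\tilde y)$, where the right side is the directional derivative. We compare the drift with each part of $g'(y^*;\tilde y)$.

- The number $-\gamma_n$ is a subgradient of $U_n^\star$ at the clipped price, or at $w_n$ itself if $w_n>\beta+1$. When $w_n\ne w_n^*$, (9) places this point strictly on the same side of $w_n^*$ as $w_n$.
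- The number $\mathbb E_th_j$ is a subgradient of $\lambda_jp_j^+$ at $p_j$.
- By (5), $\phi_{a(t)}\cdot\tilde y+\sigma$ is at least the directional derivative of $\max_{a\in\mathcal A_{z(t)}}\ell_a$.

In addition, $(w_n-w_n^*)\iota_n\le1/V$. The polyhedral condition gives $g'(y^*;\tilde y)\ge\rho\|\tilde y\|$. By (4),
$$V\,\tilde y(t)\cdot\mathbb E_t[y(t+1)-y(t)]\le-\rho\|\tilde y(t)\|+\sigma+N/V.$$

Let $Z(t)=V\|\tilde y(t)\|$ and $B=\sqrt{N+J}$. Then $|Z(t+1)-Z(t)|\le B$ and
$$\mathbb E_tZ(t+1)^2\le Z(t)^2-2\rho Z(t)+\rho D,\qquad D:=(2V\sigma+2N+B^2)/\rho.$$
By Jensen's inequality,
$$Z(t)\ge D\ \Longrightarrow\ \mathbb E_tZ(t+1)\le Z(t)-\rho/2.\tag{10}$$

Take $\mu=\min\{1/B,\rho/(4B^2)\}$. Using $\exp(\xi)\le1+\xi+\xi^2$ for $|\xi|\le1$, we obtain
$$\mathbb E\exp(\mu Z(t+1))\le(1-\mu\rho/4)\,\mathbb E\exp(\mu Z(t))+\exp(\mu(D+B)).$$
Since $Z(0)\le CV$, there is a constant $C_1$ such that
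$$\Pr\{Z(t)>D+\xi\}\le C\exp(-\mu\xi)\qquad(t\ge C_1V,\ \xi\ge0).\tag{11}$$

**(Utility)** Fix $\epsilon_0\in(0,1]$ smaller than every $w_n^*/2$, every positive $p_j^*$, and every positive $\Delta_a/(2A)$, with $A$ as in Appendix D. Choose $\delta_0$ and $V_0$ so that $\sigma<\Delta_a/2$ for every positive $\Delta_a$, $Vw_n^*\ge2$ for all $n$, and $D\le\epsilon_0V/2$.

Consider a slot with $\|\tilde y\|\le\epsilon_0$. By (5), $\Delta_{a(t)}=0$. Every queue with $p_j^*>0$ admits all arrivals. We have $d_n\ge1$, so $\iota_n=0$. Finally, $w_n\le\beta+1$, so $\gamma_n$ is optimal for a price in $W_n$. The first inequality of (8), applied at that price, gives $\chi_n(\gamma_n)=0$ by (9). Hence $\mathcal E(t)=0$ in such a slot.

The excess is bounded by a constant in every slot. By (11), its expected average is at most $C(\exp(-\mu\epsilon_0V/2)+V/T)$. Lemmas 5 and 1 complete the proof. ∎

## Appendix F – Proof of Theorem 3

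(a) By (10) and optional stopping, the expected time to reach $Z\le D$ is at most $2Z(0)/\rho=O(V)$.

(b) LRAM does not use the value of $\delta_r$, so Theorem 1 applies with the realized error $\delta$ (by a limit if $\delta=0$). The gap never exceeds $N\beta+1$. For any fixed $\delta_1\le\delta_0$, Lemma 2 gives
$$\mathbb E[\mathrm{Gap}]\le C/V+\mathbb E[\omega(C\delta)\mathbf 1\{\delta\le\delta_1\}]+C\exp(-2S\delta_1^2).$$
It also gives $\mathbb E\delta^2=O(1/S)$. Taking $\delta_1$ arbitrarily small and using Lemma 3(a) yields $\mathbb E[\mathrm{Gap}]\le C/V+o(S^{-1/2})$. For a small fixed $\delta_1$, the middle term is $O(1/S)$ if $\omega(s)=O(s^2)$, and zero if $\omega$ vanishes near zero. The expected learning time is $O(S)$, and the three claims follow.

(c) Use $\delta_r=\delta_z=\sqrt{\log(1/\epsilon)/S}$. The module fails with probability $O(\epsilon^2)$. On success, apply Theorem 2 with $S$ a sufficiently large multiple of $\epsilon^{-1}\log(1/\epsilon)$ or of $\log(1/\epsilon)$, respectively. ∎

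## Appendix G – Proof of Theorem 4

For $\alpha\in[1/2,3/2]^N$, let $f_\alpha(x)=\sum_n\alpha_nU_n(r_n(x))-c\cdot x$. The following lemma is the standard drift argument [1], [2] with weights.

**Lemma 6.** If $\hat r_{a,n}=\alpha_nr_{a,n}$, then LRAM satisfies $f_\alpha(\bar x_T)\ge\max_{\mathcal X}f_\alpha-C(1/V+V/T)$, with $C$ independent of $r$ and $\alpha$. ◇

*Proof.* Let $\Psi=\frac12\sum_n\alpha_nw_n^2+\frac12\|p\|^2$. By (4) and $w_n\iota_n\le1/V$,
$$\begin{aligned}&V\,\mathbb E_t[\Psi(t+1)-\Psi(t)]-\mathbb E_t\Big[\sum_n\alpha_nU_n(\gamma_n)-c_{a(t)}\Big]\\&\qquad\le\frac CV-\sum_n\alpha_n[U_n(\gamma_n)-w_n\gamma_n]-\mathbb E_t\hat\ell_{a(t)}(y)-p\cdot\mathbb E_th.\end{aligned}$$
LRAM maximizes each of the three subtracted terms. For any $x\in\mathcal X$, compare with quota $r(x)$, action frequencies $x$ and mean admission $u(x)$. The right side is then at most $C/V-f_\alpha(x)$. Sum over $t<T$ and apply Jensen's inequality. The average expected quota is at most $r_n(\bar x_T)+CV/T$, and $U_n$ is nondecreasing and Lipschitz. The lemma follows. ∎

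For (a) and (b), let $s=\underline\beta\delta/2$, and let $x^\tau$, with tilt $\tau$, attain $\omega(s)$.

(a) There are supergradients $w_n\in\partial U_n(r_n(x^\tau))$ such that $x^\tau$ maximizes $(w+\tau)\cdot r(x)-c\cdot x$ on $\mathcal X$. Put $e_n=\tau_n/w_n$. Since $w_n\ge\underline\beta$, we have $|e_n|\le\delta/2$. The same optimality condition shows that $x^\tau$ maximizes $f_{\mathbf 1+e}=\frac12(f+f_{\mathbf 1+2e})$.

Run LRAM with $\hat r_{a,n}=(1+2e_n)r_{a,n}$, which is within $\delta$ of $r$. By Lemma 6,
$$f(\bar x_T)-f(x^\tau)\le f_{\mathbf 1+2e}(x^\tau)-f_{\mathbf 1+2e}(\bar x_T)\le C(1/V+V/T).$$
Let $T\to\infty$.

(b) The frequency vector $\bar x=\bar x_T$ of a blind policy does not depend on the true rewards. If $f^*-f(\bar x)\ge\omega(s)/2$, take $r$ as the true matrix. Otherwise, $G:=f(\bar x)-f(x^\tau)>\omega(s)/2$. Optimality of $x^\tau$ gives $G\le s\|r(x^\tau)-r(\bar x)\|_1$. Define
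$$r'_{a,n}=r_{a,n}+\delta\operatorname{sgn}\big(r_n(x^\tau)-r_n(\bar x)\big)\,\big(r_{a,n}-r_n(\bar x)\big).$$
This matrix has entries in $[0,1]$ and is within $\delta$ of $r$. It leaves the reward profile of $\bar x$ unchanged. It raises the $n$th reward of $x^\tau$ by $\delta|r_n(x^\tau)-r_n(\bar x)|$, so it raises the value of $x^\tau$ by at least $\underline\beta\delta G/s=2G$. Under $r'$, the gap of $\bar x$ is therefore at least $G$.

(c) In the example, $f$ and $f_\alpha$ are strongly concave in the service frequency, uniformly over the parameter range. Let $x=\limsup_T\bar x_T$. Then $(x-x^*)^2\le C\,\mathrm{Gap}$, where $x^*=2-1/r$.

For a blind policy, $1/(2-x)$ is a function of the learning data and estimates $r$ with mean squared error $O(\epsilon)$.

For LRAM, Lemma 6 gives $(x-(2\hat r-1)/r)^2\le C/V$. Hence $(\hat r-r)^2\le C(\mathrm{Gap}+1/V)$, so $\hat r$ has mean squared error $O(\epsilon)$.

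By Le Cam's two-point bound [24, Ch. 2], every estimator of a Bernoulli mean from $S$ samples has worst-case mean squared error $\Omega(1/S)$ on $[0.7,0.8]$. In both cases, $S=\Omega(1/\epsilon)$. ∎
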